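\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator{\supp}{supp}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{proposition}{\bf Proposition}
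\newtheorem{theorem}{\bf Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Resilient Estimation with a Private Prior and a Spectral Gap:\\ Beating the Prior in Polynomial Time at Every Attack Level Below One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the estimation of $n$ states from $m$ linear measurements under adversarial corruption, aided by a Gaussian prior on the true measurements. The prior is private, meaning that its error is independent of the attack. With error level $\sigma$ per channel, the prior alone reconstructs the measurement vector to accuracy $\sigma\sqrt n$. The corrupted measurements alone guarantee nothing once half of them are attacked. It is shown that the two sources can be combined in polynomial time to do much better than either, under one condition that is easy to check.

The condition is that $\theta$, the second eigenvalue of the row-normalized entrywise square of the hat matrix, is small. No nullspace property or random model is assumed. Let the attacked channels carry any fixed fraction $\rho<1$ of the total leverage. Then the error is at most a constant times the measurement noise plus $O(\sigma\sqrt n\,\theta^{1/(2k-4)}\log^2m)$, where $k=4,8,12,\ldots$ steps up at $\rho=1/3,\,7/15,\,19/35,\ldots$. A second estimator has no logarithmic factor and a smaller exponent. For $m=n^\beta$ with $1<\beta<2$, and for $\rho$ other than these thresholds, the exponent $1/(2k-4)$ is matched, in the worst case over matrices, by a lower bound for low-degree estimators.
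\end{abstract}

\begin{IEEEkeywords}
Resilient estimation, auxiliary models, spectral gap, Hermite tensors, low-degree lower bounds.
\end{IEEEkeywords}

\section{Notation}\label{s:notation}
Vectors are written in bold face. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius norm is $\norm{\cdot}_F$, the entrywise product is $\circ$, and $P_{\mathcal V}$ is the orthogonal projector onto a subspace $\mathcal V$. For a tensor $T$, the expression $T(\bw_1,\ldots,\bw_r,\cdot)$ contracts $r$ indices and leaves all others free, and $\bv^r$ stands for $r$ copies of $\bv$. A \emph{flattening} of a tensor is the matrix obtained by dividing its indices into row indices and column indices.

The letter $G$ denotes a standard Gaussian variable, $\phi$ its density, and $\psi_0,\psi_1,\ldots$ the Hermite polynomials orthonormal for $\phi$. Standard Gaussian vectors are denoted by $\bxi,\bxi_1,\ldots$. Unless stated otherwise, the positive constants $c,C$ depend only on the attack level $\rho$, and they may change from line to line. \emph{Polynomial time} means $m^C$ arithmetic operations, Gaussian draws, eigendecompositions and Euclidean projections onto explicitly given convex sets. Rounding errors are not tracked.

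\section{Introduction}\label{s:intro}
A cyber-physical system is operated on the basis of a state estimate, and that estimate is computed from sensor data which an intruder may be able to rewrite. An injected signal lying in the range of the measurement matrix leaves no residual, so it passes every residual-based test \cite{liu}. Resilient estimators counter such attacks with redundancy. They treat the corruption as a sparse error and remove it by $\ell_1$ decoding \cite{ct,fawzi} or by a search over subsets of sensors \cite{mishra}.

Redundancy has two known limits. First, it gives no guarantee when half of the channels are compromised. For Gaussian matrices in high dimension, $\ell_1$ decoding already fails beyond a fraction of about $0.239$ \cite{dmt,kp}. Second, the guarantees for $\ell_1$ decoding rest on the nullspace or restricted isometry property, and both are NP-hard to verify \cite{tp}.

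Anubi, Konstantinou and Roberts \cite{akr} proposed adding a \emph{measurement prior}, which is a Gaussian prediction of the true measurements computed from auxiliary data. They reported large gains in simulation, and asked how good the auxiliary model has to be for a given level of performance. Their basic error bound is the smaller of two quantities: the usual $\ell_1$ bound, which needs the nullspace property, and the size of the prior set. It therefore leaves open whether the prior and the measurements together can achieve something that neither achieves alone.

The closest positive results come from learning with a little trusted data \cite{csv}. One computes a short list of candidate states and lets the trusted data choose. The list decoders of \cite{kkk,ry} tolerate any fixed attack level $\rho<1$. However, they assume random rows with a sum-of-squares certificate of anti-concentration, and they use $n^{\mathrm{poly}(1/(1-\rho))}$ measurements. Computational barriers for regression with corrupted responses and no prior are studied in \cite{dgkpx}.

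In this paper we give a guarantee for every measurement matrix $H$, in terms of one eigenvalue $\theta=\theta(H)\in(0,1]$. We assume that the error of the prior is Gaussian, of level $\sigma$, and independent of the attack. The attack is otherwise arbitrary on channels holding a fraction $\rho<1$ of the leverage. When leverages are equal, $\rho$ is the fraction of attacked channels. With $\beps$ denoting the measurement noise, Theorem~\ref{thm:sharp} gives a polynomial-time estimator for which, with probability $0.99$,
\begin{align}\label{eq:intro}
\norm{H(\hat\bx-\bx^*)}\le C\norm{\beps}+C\sigma\sqrt n\;\theta^{\frac1{2k-4}}\log^2m .
\end{align}
The integer $k=k(\rho)$ is explicit, and $\sigma\sqrt n$ is the error of the prior alone. Theorem~\ref{thm:free} removes the logarithm at the price of a smaller exponent. Theorem~\ref{thm:lower} shows that low-degree estimators cannot improve the exponent in \eqref{eq:intro} uniformly over matrices, for $m=n^\beta$, $1<\beta<2$, and $\rho$ not a jump point of $k$. Both random and explicit matrices have $\theta$ of order $n/m$, up to a logarithm, for $m$ up to order $n^2$. This includes matrices that admit undetectable attacks.

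Several ingredients come from earlier work. Hermite tensors weighted by a function of the response are used for Gaussian single-index models in \cite{damian}. The value of weak side information for tensor iterations was pointed out in \cite{mr}. The quantity $\theta$ is, up to normalization, the spectral parameter used for frame scaling in \cite{klr} and the second-order correlation constant of \cite{bcg}. Our lower bound uses a moment-matched hidden direction \cite{dks,mw} and adapts the cumulant method of \cite{schramm}, in the dual form of \cite{sohn}. The main new point is that, given a private prior, this one eigenvalue can replace all distributional assumptions on the rows, whatever the attack.

Section~\ref{s:background} sets up the model and collects the tools. Section~\ref{s:main} presents the two estimators, and Section~\ref{s:lower} the lower bounds. Section~\ref{s:example} works out an explicit example, and Section~\ref{s:conclusion} concludes.

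\section{Background}\label{s:background}
Let $H\in\R^{m\times n}$, with $m>n\ge2$, have full column rank and no zero row. The estimator knows $H$, $\Sigma$ and $\rho$, and observes
\begin{align}\label{eq:model}
\by=H\bx^*+\be+\beps,\qquad \bmu\sim\mathcal N(H\bx^*,\Sigma).
\end{align}
The state $\bx^*$, the attack $\be$ and the noise $\beps$ are arbitrary fixed vectors. Thus the attacker may know $H$, $\bx^*$, $\beps$ and the algorithm, but does not see the prior $\bmu$ or the random draws of the algorithm.

Let $H=Q_1R_1$ be the thin QR decomposition, and let $\Pi=Q_1Q_1^\top$ be the hat matrix. The normalized leverages $\pi_i=\Pi_{ii}/n$ form a probability distribution on the channels, and $\E_\pi$ denotes the average over it. The attack level and the prior level are defined by
\begin{align}\label{eq:budget}
\pi(\supp\be)\le\rho<1,\qquad \sigma^2=\norm{Q_1^\top\Sigma Q_1}.
\end{align}
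Errors are measured by $\norm{H(\hat\bx-\bx^*)}$. For the upper bounds we may therefore change coordinates and assume $H=Q_1$. Let $\ba_i$ be the $i$th row of $Q_1$ divided by $\sqrt{\pi_i}$. Then
\begin{align}\label{eq:iso}
\norm{\ba_i}^2=n,\qquad \E_\pi\,\ba\ba^\top=I .
\end{align}

Adding Gaussian noise of covariance $\sigma^2I-Q_1^\top\Sigma Q_1$ to $Q_1^\top\bmu$ gives a vector $\bar\bx\sim\mathcal N(\bx^*,\sigma^2I)$. By a standard device it can be split into $N$ \emph{copies},
\begin{align}\label{eq:split}
\bar\bx_s=\bar\bx+\sigma\sqrt N\Big(\bxi_s-\frac1N\sum_{t=1}^N\bxi_t\Big),\qquad s=1,\ldots,N .
\end{align}
A covariance computation shows that the copies are independent with law $\mathcal N(\bx^*,N\sigma^2I)$. A copy is \emph{fresh} if it has not been used before.

\subsection{The spectral parameter}
\begin{definition}
$\theta(H)$ is the second largest eigenvalue of the stochastic matrix with entries $\Pi_{il}^2/\Pi_{ii}$.
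\end{definition}

\begin{proposition}\label{prop:theta}
For every $H$,
\begin{align*}
\sup_{\norm X_F=1}\E_\pi\ip{\ba\ba^\top-I}{X}^2=n\theta,\qquad
\max\Big\{\frac{n-1}{m-1},\frac2{n+2}\Big\}\le\theta\le1 .
\end{align*}
In particular, $n\theta\ge1$.
\end{proposition}
\begin{proof}
The stochastic matrix is similar to the positive semidefinite matrix $S$ with entries $\sqrt{\pi_i\pi_l}\,\ip{\ba_i}{\ba_l}^2/n$. The top eigenvalue of $S$ is $1$, with eigenvector $\sqrt\pi$. Since $\ip{\ba_i\ba_i^\top-I}{\ba_l\ba_l^\top-I}=\ip{\ba_i}{\ba_l}^2-n$, the Gram matrix of the matrices $\sqrt{\pi_i}(\ba_i\ba_i^\top-I)$ is $n(S-\sqrt\pi\sqrt\pi^\top)$. Its norm is $n\theta$, which proves the identity. Its trace is $n^2-n$. Its rank is at most $m-1$, and at most the dimension $(n-1)(n+2)/2$ of the traceless symmetric matrices. The lower bounds follow.
\end{proof}

\begin{proposition}\label{prop:random}
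Let $m\le n^2$ and $m/n\to\infty$. Suppose that the rows $\bh_i$ of $H$ are i.i.d., and that in some orthonormal basis their coordinates are independent, centered and subgaussian with unit variance. Then, with probability $1-o(1)$, we have $H^\top H=m(I+o(1))$ in operator norm, $\pi_i=(1+o(1))/m$ uniformly in $i$, and $\theta\le C(n/m)\log n$. Here $C$ depends only on the subgaussian constant.
\end{proposition}
\begin{proof}
Standard concentration \cite{vershynin} gives the first claim, together with $\norm{\bh_i}^2=(1+o(1))n$ for all $i$. These imply the second claim. The vectors $\mathbf f_i=\mathrm{vec}(\bh_i\bh_i^\top-I)$ have covariance at most $CI$, and with probability $1-o(1)$ they all satisfy $\norm{\mathbf f_i}^2\le2n^2$. The matrix Chernoff bound \cite{tropp}, applied after truncation, gives $\norm{\sum_i\mathbf f_i\mathbf f_i^\top}\le Cn^2\log n$.

The matrix with rows $\bh_i\otimes\bh_i$ is a rank-one perturbation of the matrix with rows $\mathbf f_i$. Hence the second eigenvalue of $(HH^\top)\circ(HH^\top)$ is at most $Cn^2\log n$. Finally, $\Pi\circ\Pi\preceq\norm{(H^\top H)^{-1}}^2(HH^\top)\circ(HH^\top)$, and $\theta$ is at most the second eigenvalue of $\Pi\circ\Pi$ divided by $\min_i\Pi_{ii}$.
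\end{proof}

\subsection{Hermite tensors}
The symmetric tensors $\He_p(\ba)$ are defined by $\sum_p\He_p(\ba)(\bw^p)/p!=\exp(\ip\ba\bw-\norm\bw^2/2)$. Thus $\He_1(\ba)=\ba$ and $\He_2(\ba)=\ba\ba^\top-I$. The generating function yields the following standard identities \cite{janson}.
\begin{itemize}
\item[(H1)] $\He_{p+1}(\ba)$ equals $\ba\otimes\He_p(\ba)$ minus $p$ copies of $I\otimes\He_{p-1}(\ba)$ with permuted indices.
\item[(H2)] $\ba^{\otimes p}$ is a sum over all partial matchings of its indices. Each term has a factor $I$ on every matched pair and one Hermite tensor on the unmatched indices.
\item[(H3)] Divide the indices of $\He_p(\ba)$ into groups. Then $\He_p(\ba)$ is a sum over the partial matchings whose pairs join different groups. Each term has a factor $-I$ on every pair and, for each group, one Hermite tensor on its unmatched indices.
\end{itemize}
We also use the iterated noncommutative Khintchine inequality.

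\begin{proposition}[{\cite[Theorem 2.4]{bandeira}}]\label{prop:nck}
Let $A$ be a tensor of order $s+2$ on $\R^n$, and let $\bxi_1,\ldots,\bxi_s$ be independent. Then $\E\norm{A(\bxi_1,\ldots,\bxi_s,\cdot)}$ is at most $C_s(\log 2n)^{s/2}$ times the largest operator norm of a flattening of $A$ that puts the last two indices on opposite sides.
\end{proposition}

\subsection{The order of an attack level}
\begin{definition}
Let $\alpha_j=\prod_{i=1}^j\frac{2i}{2i+1}$, with $\alpha_0=1$. The \emph{order} of $\rho\in(0,1)$ is $k=4j$, where $j$ is the least integer with $\alpha_j<1-\rho$.
\end{definition}
By Wallis' formula, $k\sim\pi/(1-\rho)^2$ as $\rho\to1$. The next lemma implies that a distribution sharing its first $4j$ moments with $G$ has no atom heavier than $\alpha_j$.

\begin{lemma}\label{lem:christoffel}
The function $K(t)=\sum_{p=0}^{2j}\psi_p(t)^2$ satisfies $K(t)\ge K(0)=1/\alpha_j$ for all real $t$.
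\end{lemma}
\begin{proof}
We have $K(0)=\sum_{i\le j}(2i-1)!!/(2i)!!=1/\alpha_j\le j+1$. Since $K$ is even, take $t\ge0$, and assume $j\ge1$. Put $N=2j+1$ and $f=\psi_N$, so that $f''=tf'-Nf$. The Christoffel--Darboux formula gives $K=f'^2-tff'+Nf^2$. Differentiating,
\begin{align*}
K'=tK-ff'=tf'^2-(1+t^2)ff'+Ntf^2 .
\end{align*}
For $t\ge\sqrt N$ we have $K(t)\ge1+t^2>K(0)$. On $[N^{-1/2},\sqrt N]$ we have $1+t^2\le2\sqrt N\,t$, and hence $K'\ge0$.

On $[0,N^{-1/2}]$ consider $z=f/f'$. It satisfies $z(0)=0$ and $z'=K/f'^2=1-tz+Nz^2>0$. Comparison with $\tan(\sqrt N t)/\sqrt N$ shows that $z$ stays finite on this interval. From $(z-t)'\ge Nz(z-t)$ we get $z\ge t$. Therefore $z'\ge1$ and $z''=z'(2Nz-t)-z\ge0$. Convexity gives $tz'\ge z$, so $K'=f'^2(tz'-z)\ge0$ here as well.
\end{proof}

\section{Resilient Estimation with a Private Prior}\label{s:main}
Both estimators improve a current estimate $\bx$ step by step. For a trial value $R>0$ of its error, define the normalized error and residuals
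\begin{align*}
\bv=\frac{\bx^*-\bx}{R},\qquad r_i=\frac{(\by-H\bx)_i}{R\sqrt{\pi_i}} .
\end{align*}
On an unattacked channel, $r_i=\ip{\ba_i}\bv+\varepsilon_i'$, where $\varepsilon'_i=\beps_i/(R\sqrt{\pi_i})$ and $\E_\pi\varepsilon'^2=\norm\beps^2/R^2$. For an interval $\mathcal I$, the estimator can compute the tensors
\begin{align}\label{eq:T}
T^{\mathcal I}_p=\E_\pi\big[\mathbf 1\{r\in\mathcal I\}\,\He_p(\ba)\big],\qquad 1\le p\le k .
\end{align}
The first lemma below shows that no attack can make all of these tensors vanish along $\bv$. The second shows that they are small in most other directions, so that a very noisy version of $\bv$ suffices to evaluate them.

\begin{lemma}\label{lem:signal}
There are $\eta\in(0,1)$ and a finite family $\mathcal F$ of disjoint intervals, both depending only on $\rho$, with the following property. Suppose that $1\le\norm\bv\le1+\eta$, that $\norm\beps\le\eta R$, and that $\norm{\bv_s-\bv}\le\eta$ for $s=1,\ldots,k/2$. Then
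\begin{align*}
\abs{T_p^{\mathcal I}(\bv_{s_1},\ldots,\bv_{s_p})}>\eta
\end{align*}
for some $\mathcal I\in\mathcal F$, some $1\le p\le k$, and some list $s_1\le\cdots\le s_p$ in which no index occurs more than twice.
\end{lemma}
\begin{proof}
Let $\gamma=1-\rho-\alpha_j>0$, and fix $A$ with $4/A^2\le\gamma/8$. For real $t$ define
\begin{align*}
P_t(g)=\frac1{K(t)}\sum_{p=0}^{k/2}\psi_p(t)\psi_p(g)=\sum_{s=0}^{k/2}b_s(t)g^s,\qquad
F_t(g_1,\ldots,g_{k/2})=\sum_{s=0}^{k/2}b_s(t)\,g_1\cdots g_s .
\end{align*}
Then $F_t(t,\ldots,t)=1$, and $\E P_t(G)^2=1/K(t)\le\alpha_j$ by Lemma~\ref{lem:christoffel}. By uniform continuity there is $\delta\in(0,1)$ such that $F_t^2\ge1-\gamma/4$ whenever $\abs t\le A+1$ and $\max_s\abs{g_s-t}\le3\delta$. Let $\mathcal F$ be a partition of $[-A-1,A+1]$ into intervals of length at most $\delta$, and pick a point $t_{\mathcal I}$ in each. Consider
\begin{align*}
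Z=\sum_{\mathcal I\in\mathcal F}\E_\pi\Big[\mathbf 1\{r\in\mathcal I\}\,F_{t_{\mathcal I}}\big(\ip\ba{\bv_1},\ldots,\ip\ba{\bv_{k/2}}\big)^2\Big].
\end{align*}

Call a channel \emph{regular} if it is unattacked, $\abs{\ip\ba\bv}\le A$, $\abs{\varepsilon'}\le\delta$, and $\abs{\ip\ba{\bv_s-\bv}}\le\delta$ for all $s$. By \eqref{eq:iso} and Chebyshev's inequality, the regular channels have $\pi$-mass at least $1-\rho-4/A^2-k\eta^2/\delta^2$. On each of them the square in $Z$ is at least $1-\gamma/4$, and all other channels contribute nonnegative amounts. Hence $Z\ge1-\rho-\gamma/2$ when $\eta$ is small.

Now suppose that the conclusion fails. Every monomial of $F_t^2$ contains each variable at most twice. Expand these monomials by (H2). By Wick's formula, the perfect matchings contribute
\begin{align*}
\sum_{\mathcal I\in\mathcal F}\pi(r\in\mathcal I)\;\E F_{t_{\mathcal I}}\big(\ip\bxi{\bv_1},\ldots,\ip\bxi{\bv_{k/2}}\big)^2 .
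\end{align*}
Each expectation is a polynomial in the inner products $\ip{\bv_s}{\bv_{s'}}=1+O(\eta)$, so it equals $\E P_{t_{\mathcal I}}(G)^2+O(\eta)$. Every other matching contributes a bounded multiple of one of the quantities assumed to be at most $\eta$. Thus $Z\le1-\rho-\gamma+C\eta$, with $C$ independent of $\eta$. This is a contradiction for small $\eta$.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $T=T_p^{\mathcal I}$ and $B\ge1$. Let $\bw_1,\ldots,\bw_r$ have norm at most $2$, and put $T'=T(\bw_1,\ldots,\bw_r,\cdot)$, a tensor of order $q=p-r$.
\begin{enumerate}
\item[(i)] Suppose $\norm{\ip\ba{\bw_s}}_{L^{2k}(\pi)}\le2B$ for all $s$. Then $\norm{T'}_F\le CB^r$ if $q=1$, and $\norm{T'}_F\le CB^r\sqrt\theta\,n^{(q-1)/2}$ if $q\ge2$.
\item[(ii)] Suppose $\max_i\abs{\ip{\ba_i}{\bw_s}}\le2B$ for all $s$, and $q\ge3$. Then every flattening of $T'$ with at least one index on each side has operator norm at most $CB^r\sqrt\theta\,n^{(q-2)/2}$.
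\end{enumerate}
\end{lemma}
\begin{proof}
Let $N_q=\sup_{\norm X_F=1}\norm{\ip{\He_q(\ba)}X}_{L^2(\pi)}$. Then $N_0=N_1=1$, and $N_2=\sqrt{n\theta}\ge1$ by Proposition~\ref{prop:theta}. If $X_1,\ldots,X_n$ are the slices of $X$, Cauchy--Schwarz gives $\ip{\ba\otimes\He_q(\ba)}X^2\le n\sum_l\ip{\He_q(\ba)}{X_l}^2$. A partial trace of $X$ has Frobenius norm at most $\sqrt n\norm X_F$. So (H1) gives $N_{q+1}\le\sqrt n\,(N_q+qN_{q-1})$, and by induction
\begin{align}\label{eq:Nq}
\max_{q'\le q}N_{q'}\le C\sqrt\theta\,n^{(q-1)/2}\qquad(2\le q\le k).
\end{align}
For any function $f$ of the channel, Cauchy--Schwarz also gives
\begin{align}\label{eq:cs}
\norm{\E_\pi f\,\He_q(\ba)}_F\le\norm f_{L^2(\pi)}N_q,\qquad
\norm{\E_\pi f\,\mathrm{vec}\,\He_{q_1}(\ba)\,\mathrm{vec}\,\He_{q_2}(\ba)^\top}\le\norm f_\infty N_{q_1}N_{q_2}.
\end{align}

For (i), apply (H3) with the contracted indices as one group and the free indices as another. For (ii), split the second group further into row and column indices. In each term, a pair with one contracted index produces a tensor factor $\bw_s$. A pair joining a row index to a column index produces a Kronecker factor $I$. These factors change the relevant norm by at most a constant.

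What remains has the form \eqref{eq:cs}. There $f$ is $\mathbf 1\{r_i\in\mathcal I\}$ times a polynomial in the $\ip{\ba_i}{\bw_s}$, of degree at most $r$ and with bounded coefficients. Hence $\norm f_{L^2(\pi)}\le CB^r$ in case (i), by H\"older's inequality, and $\norm f_\infty\le CB^r$ in case (ii). Now use \eqref{eq:Nq}. In case (ii) at least one side has two or more indices, and that side supplies the factor $\sqrt\theta$.
\end{proof}

\subsection{A bound with no logarithmic factor}
\begin{theorem}\label{thm:free}
Fix $\rho\in(0,1)$ of order $k$. There is a polynomial-time estimator such that, for every $H$ and all $\bx^*,\be,\beps$ satisfying \eqref{eq:model} and \eqref{eq:budget}, with probability at least $0.99$,
\begin{align*}
\norm{H(\hat\bx-\bx^*)}\le C\norm\beps+C\sigma\sqrt n\;\theta^{1/(2k^2)} .
\end{align*}
\end{theorem}
\begin{remark}
A small constant value of $\theta$ already reduces the contribution of the prior by any desired constant factor. By Section~\ref{s:example}, this is possible with $m=O(n)$ channels, even when $99\%$ of them are attacked.
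\end{remark}
\begin{proof}
We may assume that $\theta$ is below a small constant, since otherwise $\bar\bx$ satisfies the bound. Put
\begin{align*}
B=\theta^{-1/(2k^2)},\qquad \lambda=c_1B^{2-2k},\qquad J=\lceil2\lambda^{-1}\log B\rceil\le CB^{2k-1},
\end{align*}
where $c_1$ is a small constant. Split $\bar\bx$ into two copies. Call the first $\bar\bx_0$, and split the second into $kJ$ copies of variance $\tau^2=2kJ\sigma^2$. Define the convex set
\begin{align*}
\mathcal K=\big\{\bx:\norm{\ip\ba{\bx-\bar\bx_0}}_{L^{2k}(\pi)}\le\Delta\big\},\qquad \Delta=C\sigma\sqrt n .
\end{align*}
Each $\ip{\ba_i}{\bx^*-\bar\bx_0}$ has law $\mathcal N(0,2\sigma^2n)$. By Markov's inequality, $\bx^*\in\mathcal K$ with probability at least $0.995$. Condition on a value of $\bar\bx_0$ for which this holds. By \eqref{eq:iso}, every point of $\mathcal K$ is then within $2\Delta$ of $\bx^*$.

Start from $\bx=\bar\bx_0$ and perform $J$ rounds. A round uses fresh copies $\bar\bx_1,\ldots,\bar\bx_k$. For every $R=(1+\eta)^i\Delta/B\le2\Delta$ with $i\ge0$, every $\mathcal I\in\mathcal F$ and every $p\le k$, compute
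\begin{align*}
\hat\bg=T^{\mathcal I}_p(\bu_1,\ldots,\bu_{p-1},\cdot),\qquad \bu_s=(\bar\bx_s-\bx)/R .
\end{align*}
Let $\mathcal V$ be the span of these vectors, so that $\dim\mathcal V\le CB$. Replace $\bx$ by the projection of $\bx+P_{\mathcal V}(\bar\bx_k-\bx)$ onto $\mathcal K$. If $\mathbf d$ and $\mathbf d^+$ denote $\bx^*-\bx$ before and after the round, then, conditionally on the past,
\begin{align}\label{eq:round}
\E\norm{\mathbf d^+}^2\le\norm{\mathbf d}^2-\E\norm{P_{\mathcal V}\mathbf d}^2+CB\tau^2 .
\end{align}

Suppose $\norm{\mathbf d}\ge R_*:=2\max\{\Delta/B,\norm\beps/\eta\}$. Then some trial value $R$ has $1\le\norm\bv\le1+\eta$ and $\norm\beps\le\eta R$. Also $\norm{\ip\ba\bv}_{L^{2k}(\pi)}\le2B$. Lemma~\ref{lem:signal}, with all $\bv_s=\bv$, gives $\mathcal I$ and $p$ such that $\bg=T_p^{\mathcal I}(\bv^{p-1},\cdot)$ satisfies $\abs{\ip\bg\bv}>\eta$. By Lemma~\ref{lem:tensor}(i), $\norm\bg\le CB^{k-1}$.

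Write $\bu_s=\bv+\omega\bxi_s$, where $\omega=\tau/R$ and $n\omega^2\le CJB^2$. The terms in the multilinear expansion of $\hat\bg$ are uncorrelated, so Lemma~\ref{lem:tensor}(i) gives
\begin{align*}
\E\norm{\hat\bg-\bg}^2=\sum_{s=1}^{p-1}\binom{p-1}s\omega^{2s}\norm{T_p^{\mathcal I}(\bv^{p-1-s},\cdot)}_F^2
\le C\theta\,(JB^2)^{k-1}\le C\theta^{(k+1)/(2k^2)} .
\end{align*}
For small $\theta$, it follows that $\norm{\hat\bg-\bg}\le\eta/4$ with probability at least $1/2$. On that event $\abs{\ip{\hat\bg}\bv}\ge\eta/2$ and $\norm{\hat\bg}\le CB^{k-1}$, with $C$ independent of $c_1$. Hence $\E\norm{P_{\mathcal V}\mathbf d}^2\ge\lambda\norm{\mathbf d}^2$ if $c_1$ is small enough.

In all cases, \eqref{eq:round} now gives $\E\norm{\mathbf d^+}^2\le(1-\lambda)\norm{\mathbf d}^2+\lambda R_*^2+CB\tau^2$. After $J$ rounds the mean squared error is at most
\begin{align*}
\Delta^2/B^2+R_*^2+C\sigma^2B^{4k-2}.
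\end{align*}
Since $B^{4k}\le1/\theta\le n$, this is at most $CR_*^2$. Markov's inequality completes the proof.
\end{proof}

\subsection{The main bound}
\begin{theorem}\label{thm:sharp}
Fix $\rho\in(0,1)$ of order $k$. Algorithm~\ref{alg} runs in polynomial time. For every $H$ and all $\bx^*,\be,\beps$ satisfying \eqref{eq:model} and \eqref{eq:budget}, its output satisfies, with probability at least $0.99$,
\begin{align*}
\norm{H(\hat\bx-\bx^*)}\le C\norm\beps+C\sigma\sqrt n\;\theta^{\frac1{2k-4}}\log^2m .
\end{align*}
\end{theorem}
\begin{remark}
This quantifies how good the auxiliary model has to be. To reach an accuracy $a\ge C\norm\beps$, a prior used alone needs $\sigma$ of order $a/\sqrt n$. Used with the corrupted measurements, it may be worse by a factor of order $\theta^{-1/(2k-4)}/\log^2m$. The algorithm does not need to know $\norm\beps$.
\end{remark}
\begin{remark}
Two changes improve on Theorem~\ref{thm:free}. The prior is inserted into only $k-2$ slots of each tensor, and the remaining matrix is thresholded. Also, different slots refer to different iterates. Channels on which the error is unusually large then enter only through the nonnegative square in the proof of Lemma~\ref{lem:signal}, and they no longer slow the progress.
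\end{remark}

We first describe the algorithm. Let $\Lambda=\log m$, and split $\bar\bx$ into $N=\lceil C\Lambda\rceil$ copies of variance $\tau^2=N\sigma^2$. Call one of them $\bar\bx_0$. With a large constant $C_2$ and a small constant $c_2$, put
\begin{align*}
\Delta=C_2\tau\sqrt{n\Lambda},\qquad B=c_2\,\theta^{-1/(2k-4)}/\Lambda,\qquad
\mathcal K=\big\{\bx:\max_i\abs{\ip{\ba_i}{\bx-\bar\bx_0}}\le\Delta\big\}.
\end{align*}
A \emph{sweep} at scale $R$ starts from a point $\bx^{(0)}$ and forms the tensors \eqref{eq:T} from the residuals of that point. It then computes $\bx^{(1)},\ldots,\bx^{(k/2)}$ as follows.

Step $s$ takes fresh copies $\bar\bx_1,\ldots,\bar\bx_{k-1}$. For every $\mathcal I\in\mathcal F$, every $2\le p\le k$ and every list $s_1,\ldots,s_{p-2}$ with entries in $\{1,\ldots,s-1\}$, form the symmetric matrix
\begin{align}\label{eq:M}
M=T_p^{\mathcal I}(\bu_1,\ldots,\bu_{p-2},\cdot),\qquad \bu_t=(\bar\bx_t-\bx^{(s_t)})/R .
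\end{align}
Let $M^\sharp$ be obtained from $M$ by setting to zero all eigenvalues of modulus at most $\eta/10$. Include the row vectors $(T_1^{\mathcal I})^\top$ among the matrices $M^\sharp$ as well. Then $\bx^{(s)}$ is the projection of $\bx^{(s-1)}$ onto
\begin{align}\label{eq:C}
\mathcal C_s=\Big\{\bx\in\mathcal K:\ \norm{M^\sharp(\bar\bx_{k-1}-\bx)}\le C_2\tau\sqrt\Lambda\,\norm{M^\sharp}_F\ \text{ for all }M^\sharp\Big\}.
\end{align}
This projection is a second-order cone program. If $\mathcal C_s$ is empty, the point is left unchanged.

\begin{algorithm}[htbp]
\caption{Resilient estimation by successive set inclusion}\label{alg}
\begin{algorithmic}
\State Split the prior as in \eqref{eq:split}, and set $\bx\gets\bar\bx_0$, $R\gets\Delta$
\While{$R\ge\Delta/B$}
  \For{$\lceil2k/\eta\rceil$ sweeps}
    \State $\bx^{(0)}\gets\bx$, and form the tensors \eqref{eq:T} from $\bx$ and $R$
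    \For{$s=1$ to $k/2$}
      \State $\bx^{(s)}\gets$ projection of $\bx^{(s-1)}$ onto $\mathcal C_s$
    \EndFor
    \State $\bx\gets\bx^{(k/2)}$
  \EndFor
  \State $R\gets R/(1+\eta)$
\EndWhile
\State \textbf{return} $\bx$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Since $B\le1/\theta\le n$, there are $O(\Lambda)$ sweeps. Each uses $O(1)$ copies and matrices, so $N$ copies suffice. The tensors have at most $n^k$ entries, so the running time is polynomial.

\emph{Step 1: the constraints hold at the true state.} For any fixed matrix $A$, Gaussian concentration gives $\Pr(\norm{A\bxi}>(1+t)\norm A_F)\le e^{-t^2/2}$. Each $M^\sharp$ is independent of the copy $\bar\bx_{k-1}$ used with it. For large $C_2$, a union bound therefore shows that $\bx^*$ lies in $\mathcal K$ and in every $\mathcal C_s$, with probability at least $0.995$. On this event the initial error is at most $\Delta$, and every projection satisfies
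\begin{align}\label{eq:pyth}
\norm{\bx^*-\bx^{(s)}}^2\le\norm{\bx^*-\bx^{(s-1)}}^2-\norm{\bx^{(s)}-\bx^{(s-1)}}^2 .
\end{align}
In particular, the error never increases. If $B<1$, the error is at most $\Delta/B$, which is the required bound. So assume $B\ge1$.

\emph{Step 2: the matrices are accurate.} Within a sweep write $\bv_s=(\bx^*-\bx^{(s)})/R$ and $\bv=\bv_0$. Call the sweep \emph{active} if $1\le\norm\bv\le1+\eta$ and $\norm\beps\le\eta R$. Consider step $s$ of an active sweep, and condition on a past in which $\bx^*$ satisfied all constraints. Then $\norm{\bv_t}\le2$ and $\max_i\abs{\ip{\ba_i}{\bv_t}}\le2\Delta/R\le2B$ for all $t<s$. In \eqref{eq:M} we have $\bu_t=\bv_{s_t}+\omega\bxi_t$, where $\omega=\tau/R\le B/\sqrt n$.

Let $M_0=T_p^{\mathcal I}(\bv_{s_1},\ldots,\bv_{s_{p-2}},\cdot)$, and expand $M-M_0$ multilinearly. By Proposition~\ref{prop:nck} and Lemma~\ref{lem:tensor}(ii), a term with $b\ge1$ Gaussian arguments has expected norm at most $C\Lambda^{b/2}\omega^bB^{p-2-b}\sqrt\theta\,n^{b/2}$. Since $k\ge4$,
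\begin{align*}
\E\norm{M-M_0}\le C\Lambda^{(k-2)/2}B^{k-2}\sqrt\theta\le Cc_2/\Lambda .
\end{align*}
Take $c_2$ small, and apply Markov's inequality and a union bound over the $O(\Lambda)$ matrices. With probability at least $0.99$, the event of Step 1 holds and $\norm{M-M_0}\le\eta/20$ for all matrices in all active sweeps. Assume this from now on.

\emph{Step 3: the projections make the contractions small.} In an active sweep,
\begin{align*}
\norm{M_0}_F\le CB^{k-3}\sqrt{n\theta}.
\end{align*}
For $p=2$ this is Lemma~\ref{lem:tensor}(i). For $p\ge3$, apply Lemma~\ref{lem:tensor}(ii) with $q=3$, and multiply the resulting $n^2\times n$ flattening by $\bv_{s_{p-2}}$. By Weyl's inequality, each eigenvalue retained in $M^\sharp$ is at most twice the corresponding eigenvalue of $M_0$ in modulus. Hence $\norm{M^\sharp}_F\le2\norm{M_0}_F$. Both $\bx^*$ and $\bx^{(s)}$ lie in $\mathcal C_s$, so for small $c_2$,
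\begin{align*}
\norm{M^\sharp\bv_s}\le2C_2\omega\sqrt\Lambda\norm{M^\sharp}_F\le C\sqrt\Lambda\,B^{k-2}\sqrt\theta\le\eta/10 .
\end{align*}
It follows that
\begin{align}\label{eq:kill}
\norm{M_0\bv_s}\le2\norm{M_0-M}+2\norm{M-M^\sharp}+\norm{M^\sharp\bv_s}\le2\eta/5 .
\end{align}
In the same way, $\norm{T_1^{\mathcal I}}\le1$ and $\omega\le B\sqrt\theta$ give $\abs{T_1^{\mathcal I}(\bv_s)}\le\eta/10$.

Now take a list $s_1\le\cdots\le s_p$, with $p\ge2$, in which no index occurs more than twice. The first $p-2$ entries are smaller than $s_p$. So their matrix $M_0$ is one of those treated at step $s_p$, and \eqref{eq:kill} gives
\begin{align*}
\abs{T_p^{\mathcal I}(\bv_{s_1},\ldots,\bv_{s_p})}=\abs{\bv_{s_{p-1}}^\top M_0\bv_{s_p}}\le4\eta/5 .
\end{align*}

\emph{Step 4: every active sweep makes progress.} By Step 3, the conclusion of Lemma~\ref{lem:signal} fails. Hence $\norm{\bv_s-\bv}>\eta$ for some $s$, that is, $\norm{\bx^{(s)}-\bx^{(0)}}>\eta R$. By \eqref{eq:pyth} and Cauchy--Schwarz, the sweep lowers the squared error by at least $2\eta^2R^2/k$.

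Suppose a scale $R\ge\norm\beps/\eta$ begins with error at most $(1+\eta)R$. Its sweeps are active as long as the error is at least $R$, and $(1+\eta)^2-1\le3\eta$. So the scale ends with error at most $R$, which is the hypothesis for the next scale. By induction, and because the error never increases, the final error is at most $(1+\eta)\max\{\Delta/B,\norm\beps/\eta\}$. Since $\Delta\le C\sigma\sqrt n\,\Lambda$, the theorem follows.
\end{proof}

\section{Limits of the Measurement Prior}\label{s:lower}
We first show that privacy cannot be dropped.

\begin{proposition}\label{prop:public}
Let $\Sigma=\sigma^2I$ and $\beps=0$. Suppose the channels can be divided into two sets, each of $\pi$-mass at most $\rho$. If the attack may depend on $\bmu$, then every estimator has $\E\norm{H(\hat\bx-\bx^*)}^2\ge\sigma^2n/4$ for some state and some attack strategy.
\end{proposition}
\begin{proof}
Take $H=Q_1$. Draw $\bx_0\sim\mathcal N(0,\sigma^2I)$ and $\bmu\sim\mathcal N(H\bx_0,\sigma^2I)$. Let $\bx_1$ be a second, conditionally independent draw from the posterior given $\bmu$. Then $\E\norm{\bx_0-\bx_1}^2=\sigma^2n$. Let $\by$ agree with $H\bx_0$ on the first set and with $H\bx_1$ on the second. The data $(\by,\bmu)$ form an admissible instance whichever of $\bx_0,\bx_1$ is regarded as the state. The two mean squared errors add up to at least $\sigma^2n/2$.
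\end{proof}

Next we turn to the exponent in Theorem~\ref{thm:sharp}.

\begin{definition}[cf.\ \cite{kunisky}]
An estimator has \emph{coordinate degree} at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ of the triples $(\bh_i,\by_i,\bmu_i)$. Here $\bh_i$ is the $i$th row of $H$.
\end{definition}
This class contains every polynomial of degree $D$ in the entries of $(H,\by,\bmu)$.

\begin{theorem}\label{thm:lower}
Let $\alpha_j<1-\rho<\alpha_{j-1}$ and $k=4j$. Let $m=\lceil n^\beta\rceil$ with $1<\beta<2$, let $\Sigma=\sigma^2I$, and fix $0<\gamma<2-\beta$. There are $c=c(\rho,\gamma)>0$ and a distribution over $(H,\bx^*,\be,\beps)$ with the following properties as $n\to\infty$.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, we have $\theta(H)\le C(n/m)\log n$, $H^\top H=m(I+o(1))$, $\pi(\supp\be)\le\rho$ and $\norm\beps\le\sigma/m$.
\item[(b)] Every estimator of coordinate degree at most $n^c$ satisfies
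\begin{align*}
m\,\E\norm{\hat\bx-\bx^*}^2\ge(1-o(1))\,\sigma^2n^{1-\gamma}\,(n/m)^{\frac1{k-2}} .
\end{align*}
\end{enumerate}
\end{theorem}
\begin{remark}
On these instances, Theorem~\ref{thm:sharp} gives squared error $\sigma^2n(n/m)^{1/(k-2)}$ up to logarithms. So the two theorems have the same exponent and the same thresholds $1-\alpha_j$. Theorem~\ref{thm:lower} is unconditional for its class of estimators. For general polynomial-time estimators it is only evidence, and low-degree predictions are known to have exceptions \cite{jv}. We do not claim that Algorithm~\ref{alg} itself has low degree. The statement is also a worst-case one, and particular matrices can allow a smaller error.
\end{remark}
\begin{proof}
Rescale so that $\sigma=1$.

\emph{Step 1: a nearly Gaussian law with a heavy atom.} Let $\nu_1$ be the Gauss--Hermite quadrature rule with $2j-1$ nodes. It is symmetric, has the Gaussian moments through order $k-3$, and has mass $1/\sum_{p\le2j-2}\psi_p(0)^2=\alpha_{j-1}$ at zero. Its moment of order $k-2$ is too small by $(2j-1)!$, because $\psi_{2j-1}$ vanishes at the nodes. Let $\nu_2$ be the rule with $k$ nodes. Fix $s>0$ with $(1-s)\alpha_{j-1}>1-\rho$, and consider the measure
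\begin{align*}
(1-s)\nu_1+s\nu_2+\frac{(1-s)(2j-1)!}{A^{k-2}}\,\mathrm{Unif}\{-A,A\}+s'\,\mathcal N(0,3/2).
\end{align*}
As $A\to\infty$ and $s'\to0$, its moments of orders $0,\ldots,k-1$ tend to those of $G$. Fix $A$ large and $s'>0$ small. The Vandermonde matrix of the $k$ nodes of $\nu_2$ is invertible, so a small change of their weights makes these moments exact. Call the resulting probability law $\nu_0$.

Let $\nu$ be the law of $g=\sqrt{1-\delta^2}\,g^0+\delta G$, where $g^0\sim\nu_0$ is independent of $G$ and $\delta=m^{-2}$. It has the Gaussian moments through order $k-1$ and is subgaussian, uniformly in $n$. Its density satisfies $\nu(g)\ge c\,e^{g^2/10}\phi(g)$.

\emph{Step 2: the instance.} Put
\begin{align*}
q=(n/m)^{1/(k-2)}n^{-\gamma/2},\qquad R^2=(n/m)\,q\,n^{-\gamma/2},
\end{align*}
so that $n^{-1/2}\le q\le1$ and $R^2\le q$. Let $\chi_1,\ldots,\chi_n$ be independent uniform signs. Set $\bv=\boldsymbol\chi/\sqrt n$ and $\bx^*=R\bv$. The rows are $\bh_i=g_i\bv+(I-\bv\bv^\top)\bxi_i$, with independent $g_i\sim\nu$ generated as above. Put $\be_i=-Rg_i$ if $g_i^0\ne0$ and $\beps_i=-Rg_i$ if $g_i^0=0$, all other entries being zero. Then $\by=0$. Part (a) follows from Proposition~\ref{prop:random}, the law of large numbers, and the bound $\norm\beps\le2R\delta\sqrt m$, which holds with probability $1-o(1)$.

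Given $\bv$, the samples $z_i=(\bh_i,\bmu_i)$ are independent. Let $\phi_0$ be the density of $\mathcal N(0,3/4)$, and let $\mathbb Q=\mathcal N(0,I)\otimes\mathcal N(0,3/4)$. The density of one sample with respect to $\mathbb Q$ is
\begin{align*}
L_{\bv}(\bh,\mu)=\frac{\nu(g)}{\phi(g)}\cdot\frac{\phi(\mu-Rg)}{\phi_0(\mu)},\qquad g=\ip\bh\bv .
\end{align*}
The second factor is at least $c\,e^{-2R^2g^2}$. Since $R\to0$, we get $L_{\bv}\ge c_0$ for a constant $c_0>0$.

Expanding in the polynomials $\psi_p(g)$ gives
\begin{align}\label{eq:kernel}
\ip{L_{\bv}}{L_{\bv'}}_{L^2(\mathbb Q)}=\sum_{p\ge0}\lambda_p\ip\bv{\bv'}^p,\qquad
\lambda_p=\int\frac{\big(\E_\nu[\psi_p(g)\phi(\mu-Rg)]\big)^2}{\phi_0(\mu)}\,d\mu .
\end{align}
We claim that
\begin{align}\label{eq:lambda}
\sum_p\lambda_p\le Cm^2,\qquad \lambda_p\le C^p\ \ (p\ge1),\qquad \lambda_p\le CR^{2\min\{p,k-p\}}\ \ (1\le p<k).
\end{align}
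Note that $\int\phi(\mu-b)^2/\phi_0(\mu)\,d\mu=Ce^{2b^2}$. Hence $\sum_p\lambda_p=C\int e^{2R^2g^2}\nu(g)^2/\phi(g)\,dg\le C/\delta$, which is the first bound. By Cauchy--Schwarz, $\lambda_p\le C\,\E_\nu\psi_p^2$. The identity $\sqrt{p!}\,\psi_p(g)=\E(g+\mathrm iG)^p$ gives $\E_\nu\psi_p^2\le\E(g^2+G^2)^p/p!\le C^p$, which is the second bound.

For the third, expand $\phi(\cdot-Rg)$ in powers of $Rg$ in the space $L^2(d\mu/\phi_0)$. If $i<\min\{p,k-p\}$, then $\E_\nu[\psi_p(g)g^i]=\E[\psi_p(G)G^i]=0$, so these terms vanish. The derivatives of $b\mapsto\phi(\cdot-b)$ of order at most $k$ have norm at most $Ce^{2b^2}$. So the Taylor remainder contributes $O(R^{\min\{p,k-p\}})$ to $\sqrt{\lambda_p}$.

\emph{Step 3: reduction to cumulants.} Let $D=\lfloor n^c\rfloor$. For a set $\mathcal T$ of channels and fixed sample values, let $\kappa_{\mathcal T}$ be the joint cumulant, over the draw of $\bv$, of $\chi_1$ and the variables $L_{\bv}(z_i)$, $i\in\mathcal T$. The moment--cumulant formula gives, for every set $\mathcal S$,
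\begin{align}\label{eq:cum}
\E_{\bv}\Big[\chi_1\prod_{i\in\mathcal S}L_{\bv}(z_i)\Big]=\sum_{\mathcal T\subseteq\mathcal S}\kappa_{\mathcal T}\;\E_{\bv}\prod_{i\in\mathcal S\setminus\mathcal T}L_{\bv}(z_i).
\end{align}
For $i\in\mathcal T$, integrating $\kappa_{\mathcal T}$ over $z_i\sim\mathbb Q$ replaces one argument by the constant $1$, and so gives zero. Define
\begin{align*}
W=\sum_{\abs{\mathcal T}\le D}W_{\mathcal T},\qquad W_{\mathcal T}=\frac{\kappa_{\mathcal T}}{\prod_{i\in\mathcal T}L_{\bv}(z_i)} .
\end{align*}
Let $f$ depend only on the samples in $\mathcal S$, where $\abs{\mathcal S}\le D$. Then $\E[fW_{\mathcal T}]=0$ unless $\mathcal T\subseteq\mathcal S$, and \eqref{eq:cum} gives $\E[fW]=\E[f\chi_1]$. By linearity this holds for all $f$ of coordinate degree at most $D$. For such $f$,
\begin{align*}
\E(f-\chi_1)^2=\E(f-W)^2+1-\E W^2\ge1-\E W^2 .
\end{align*}
The same argument applies to every coordinate of $\bx^*$. Since $mR^2=n^{1-\gamma}(n/m)^{1/(k-2)}$, part (b) follows once we show that $\E W^2=o(1)$.

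Given $\bv$, the terms $W_{\mathcal T}$ are orthogonal, and $W_\varnothing=0$. Moreover, $\E W_{\mathcal T}^2\le c_0^{-\abs{\mathcal T}}\norm{\kappa_{\mathcal T}}^2$, with the norm taken in $L^2$ of the product measure $\mathbb Q^{\mathcal T}$. By \eqref{eq:kernel}, this norm is unchanged if $L_{\bv}$ is replaced by the vector $\bigoplus_p\sqrt{\lambda_p}\,\bv^{\otimes p}$. The constant component $p=0$ drops out of every cumulant. Therefore
\begin{align}\label{eq:W}
\E W^2\le\sum_{t=1}^D\Big(\frac m{c_0}\Big)^t\sum_{p_1,\ldots,p_t\ge1}\lambda_{p_1}\cdots\lambda_{p_t}\;
\E_{U}\,\kappa\big(\chi_1,\chi^{U_1},\ldots,\chi^{U_t}\big)^2 .
\end{align}
Here the $U_s$ are independent uniform tuples in $\{1,\ldots,n\}^{p_s}$, and $\chi^{U}$ is the product of the signs indexed by $U$.

\emph{Step 4: counting.} Let $J=p_1+\cdots+p_t$. By the formula for cumulants in terms of moments, the squared cumulant in \eqref{eq:W} is at most $(t+1)^{2t+2}\le(2D)^{4t}$. It vanishes unless two conditions hold. By independence, the sets $\{1\},U_1,\ldots,U_t$ must form a connected hypergraph. By sign symmetry, the index $1$ must occur an odd number of times in the tuples, and every other index an even number of times.

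Let $u$ be the number of distinct indices other than $1$. The two conditions give $u\le J-t$ and $u\le(J-1)/2$. Write $q=n^{-b/2}$ with $b\in[0,1]$, and average these inequalities with weights $1-b$ and $b$. This yields $n^{u-J}\le n^{-t}q^{J+1-2t}$. There are at most $(J+1)^J$ patterns of coincidences among the indices. So the cumulant is nonzero with probability at most $(J+1)^Jn^{-t}q^{J+1-2t}$.

Put $J_0=30D$. The terms of \eqref{eq:W} with $J\le J_0$ sum to at most $q\sum_{t\ge1}\Gamma^t$, where
\begin{align*}
\Gamma=\frac{(2D)^4}{c_0}\,\frac mn\sum_{p=1}^{J_0}\lambda_p(J_0+1)^pq^{p-2}
\le CD^{k+4}\,\frac mn\Big(\frac{R^2}q+q^{k-2}\Big)\le CD^{k+4}n^{-\gamma/2}.
\end{align*}
Here we used \eqref{eq:lambda}, the inequality $R^2\le q$, and $J_0q=o(1)$, which holds for small $c$. For small $c$ we also have $\Gamma=o(1)$, so these terms sum to $o(1)$.

For $J>J_0$, the parity condition alone has probability
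\begin{align*}
\E\Big[\chi_1\Big(\frac1n\sum_i\chi_i\Big)^J\Big]\le\E\Big(\frac1n\sum_i\chi_i\Big)^{J_0}\le(J_0/n)^{J_0/2}\le n^{-10D},
\end{align*}
provided $c\le1/4$ and $n$ is large. By \eqref{eq:lambda}, these terms sum to at most $D(Cm^3D^4)^Dn^{-10D}\le n^{-2D}$. Hence $\E W^2=o(1)$.
\end{proof}

\section{Example: Explicit Measurement Matrices}\label{s:example}
\subsection{Setup}
Let the rows of $H$ be the vectors of $L\ge2$ mutually unbiased orthonormal bases of $\R^n$. This means that vectors from different bases have inner product $\pm n^{-1/2}$. When $n$ is a power of $4$, Kerdock codes give such bases for every $L\le n/2+1$ \cite{ccks}. Then $m=Ln$ and all leverages are equal, so $\rho$ is the fraction of attacked channels. With $E_d$ denoting the $d\times d$ all-ones matrix, the stochastic matrix that defines $\theta$ is
\begin{align*}
\frac1L\Big(I+(E_L-I)\otimes\frac{E_n}n\Big).
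\end{align*}
It has a simple eigenvalue $1$, and its other eigenvalues are $1/L$ and $0$. Thus $\theta=n/m$, which nearly attains the lower bound in Proposition~\ref{prop:theta}.

\subsection{Results}
Table~\ref{tab} lists the bound of Theorem~\ref{thm:sharp} for these matrices. For instance, take $L=n/2$ and attack $30\%$ of the channels. The contribution of the prior to the error drops from $\sigma n^{1/2}$ to $O(\sigma n^{1/4}\log^2n)$. If half of the channels are attacked, no estimator based on $\by$ alone has bounded worst-case error. Even so, $\by$ improves on the prior by a factor of order $L^{1/20}/\log^2m$.

\begin{table}[htbp]
\centering
\caption{Error bound relative to the prior alone, for $\beps=0$, omitting the factor $C\log^2m$}\label{tab}
\begin{tabular}{lcccc}
\toprule
Attack level $\rho$ & $(0,\frac13)$ & $[\frac13,\frac7{15})$ & $[\frac7{15},\frac{19}{35})$ & $[\frac{19}{35},\frac{187}{315})$\\
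\midrule
Order $k$ & 4 & 8 & 12 & 16\\
Error divided by $\sigma\sqrt n$ & $L^{-1/4}$ & $L^{-1/12}$ & $L^{-1/20}$ & $L^{-1/28}$\\
\bottomrule
\end{tabular}
\end{table}

A small $\theta$ does not imply the nullspace property. Take $\delta=0$ in the construction of Theorem~\ref{thm:lower}. With high probability, the range of $H$ then contains a vector supported on at most $\rho m$ channels, and this vector is an undetectable attack. Proposition~\ref{prop:random} still applies to that matrix.

\section{Conclusion and Future Work}\label{s:conclusion}
A private Gaussian measurement prior does more than cap the damage of an attack. When $\theta(H)$ is small, it lets a polynomial-time estimator extract accuracy from measurements of which any fixed leverage fraction below one is false. The gain is a power of $\theta$, and its exponent agrees with a worst-case lower bound for low-degree estimators in the regime of Theorem~\ref{thm:lower}.

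The results concern highly redundant systems. Since $\theta\ge(n-1)/(m-1)$ and the constants are not optimized, they give no numerical improvement for small test cases such as the 14-bus system in \cite{akr}. The following questions remain open:
\begin{itemize}
\item whether the exponent of Theorem~\ref{thm:sharp} holds without the factor $\log^2m$;
\item what the best exponent of $\theta$ is when computation is unlimited;
\item what should replace $\theta$ for sparse network matrices;
\item how the gain degrades when the attacker has partial knowledge of the prior, as it may in closed loop.
\end{itemize}

\end{document}
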